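\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\noindent\textbf{ON THE TRANSFER AND SELF-TELEPORTATION OF UNKNOWN MIXED STATES}
\vskip3mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent ABSTRACT

Two parties share $n$ copies of a completely unknown mixed state in a fixed finite dimension. We show that all $n$ copies can be moved to one party, with error $\eps$ in the trace distance of the whole sample, by exchanging about $\sqrt{n/\eps}$ qubits. This is optimal up to a logarithmic factor for $1/n\le\eps\le\eps_0$, and up to a constant factor for fixed small $\eps$. We then use the samples themselves as the source of entanglement. An open set of states can be transferred with vanishing error by local operations and classical communication (LOCC) if and only if it consists of distillable states. On these states, LOCC is asymptotically as good as unrestricted measurement in every decision problem with bounded loss.

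\section*{\normalsize 1. INTRODUCTION}

This paper determines how much communication is needed to bring a distributed quantum sample into one laboratory, and when classical communication is enough.

The question comes from the theory of LOCC estimation. Matsumoto\,(2010) defined the asymptotic Cram\'er--Rao type bound $C^{Q,L}_\theta$ of two separated statisticians, Alice and Bob, and analyzed it for product states. For entangled pure states it equals the unrestricted bound $C^Q_\theta$. The reason, found by Matsumoto\,(2007), is not specific to estimation: $n$ copies of an unknown entangled pure state can be moved to Bob by LOCC. This was called \textit{self-teleportation}. It uses the fact that $n$ copies of a pure state contain large maximally entangled factors which do not depend on the state. Mixed states have no such factors in general.

To our knowledge, the best general method for mixed states has been state merging (Horodecki, Oppenheim and Winter\,(2007); for unknown states, Bjelakovi\'c, Boche and Jan{\ss}en\,(2013)). Its cost is $nS(\mathfrak a|\mathfrak b)+o(n)$ ebits, which is linear whenever the conditional entropy is positive. Merging preserves the correlation with a purifying system, which a statistician does not need. Without that requirement, $n$ copies can be stored in $O(\log n)$ qubits (Yang, Chiribella and Ebler\,(2016)), but the encoder has to hold both halves of every sample. In the classical version of our problem, $\Omega(n)$ bits are needed already for estimating one correlation with the usual accuracy (Hadar et al.\,(2019)).

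Our first result (Theorem\,\ref{th:cost}) is that the quantum communication cost is of order $\sqrt n$. The protocol does not depend on the state, and the error bound is uniform over all states, with no assumption on rank or spectrum. We also show that $\Omega(n^{1/3})$ ebits are necessary even if classical communication is free.

Quadratic savings are well known for searching and counting in classical data (Buhrman, Cleve and Wigderson\,(1998), Aaronson and Ambainis\,(2005)). It is also known that a gate near the identity needs little entanglement (Cirac et al.\,(2001)). Here the object to be moved is a noncommutative statistical model, and no estimate of the state can replace it. The main new step is an exact identity (Lemma\,\ref{lem:exact}). If Bob already holds $2k$ samples, he can use them to control a collective rotation of $N$ shared samples through an angle of order $k^{-1/2}$. After that he can produce $N+k$ \textit{perfect} samples locally. Such a rotation costs about $N/\sqrt k$ qubits, and the step can be iterated.

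Our second result (Theorem\,\ref{th:self}) concerns self-teleportation. One sequence of LOCC protocols works for all distillable states, and no sequence works on any larger open set. For example, a two-qubit Werner state can be self-teleported as soon as its singlet fraction exceeds $1/2$, while its conditional entropy is negative only above approximately $0.81$. Consequences for estimation are given in Section 5.

\section*{\normalsize 2. TRANSFER OF QUANTUM SAMPLES}

\subsection*{\normalsize 2.1 PROTOCOLS AND THEIR COSTS}

Let $\cH=\cH_{\mathfrak a}\otimes\cH_{\mathfrak b}$, where both factors have finite dimension at least $2$, and let $D:=\dim\cH$. Alice holds $\cH_{\mathfrak a}^{\otimes n}$ and Bob holds $\cH_{\mathfrak b}^{\otimes n}$. A \textit{transfer protocol} is a protocol with finitely many rounds, at the end of which Bob holds a system $\cH^{\otimes n}$. Local operations and local memory are unrestricted. The protocol defines a completely positive trace-preserving (CPTP) map $\Lambda_n$, and its error at the state $\rho$ is
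\[
\eps(\Lambda_n,\rho):=\tfrac12\left\Vert\Lambda_n(\rho^{\otimes n})-\rho^{\otimes n}\right\Vert_1 .
\]
Consider the protocols with $\sup_\rho\eps(\Lambda_n,\rho)\le\eps$, where $\rho$ runs over all states on $\cH$. Let $Q(n,\eps)$ be the least total number of qubits exchanged in both directions, with no prior entanglement and with a classical bit counted as a qubit. Let $E(n,\eps)$ be the least number of ebits which must be shared at the start, if the protocol is LOCC. Teleportation gives $E\le Q$.

An operator $A$ acting on the $j$-th sample is written $A^{(j)}$. The norm $\Vert\cdot\Vert$ is the Hilbert space norm for vectors and the operator norm for operators. Logarithms are natural unless a base is shown. In Sections 2 and 3, the constants in $O(\cdot)$ are absolute.

\subsection*{\normalsize 2.2 PURIFICATION AND CLONING}

We identify $\cH\otimes\mathbb C^D$ with the $D\times D$ matrices, with $\langle X,Y\rangle=\tr X^\dagger Y$ and norm $\Vert\cdot\Vert_2$. An operator on $\cH$ acts by left multiplication, and $\psi$ purifies $\rho$ iff $\psi\psi^\dagger=\rho$. Let $\mathbb S$ be the unit sphere with its uniform probability measure. With $d_k:=\binom{k+D^2-1}{k}$, the operator $S_k:=d_k\int_{\mathbb S}|X\rangle\langle X|^{\otimes k}\mathrm dX$ is the projector onto the symmetric subspace.

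We use the \textit{random purification channel} of Tang, Wright and Zhandry\,(2025); see also Lemma 1 of Girardi, Mele and Lami\,(2025). For each $m$, it is a CPTP map which sends every $\rho^{\otimes m}$ to the average of $|\psi\rangle\langle\psi|^{\otimes m}$ over $\psi=\sqrt\rho\,V$, with $V$ a Haar distributed unitary.

The next lemma combines this channel with the cloner of Werner\,(1998). The combination is known; see Fanizza et al.\,(2026) and Jeon, Sohn and Oh\,(2026).

\begin{lemma}\label{lem:clone}
For $1\le m\le n$, there is a CPTP map which sends every $\rho^{\otimes m}$ to a state within trace distance $D^2(n-m)/n$ of $\rho^{\otimes n}$.
\end{lemma}

\begin{proof}
Werner's cloner sends $\psi^{\otimes m}$ to $\frac{d_m}{d_n}S_n(|\psi\rangle\langle\psi|^{\otimes m}\otimes\one)S_n$. This state has the eigenvector $\psi^{\otimes n}$ with eigenvalue $d_m/d_n\ge(m/n)^{D^2}$. Its trace distance from $\psi^{\otimes n}$ is therefore at most $D^2(n-m)/n$. Apply the cloner after random purification, and discard the purifying systems.
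\end{proof}

\section*{\normalsize 3. THE COST OF TRANSFER}

\subsection*{\normalsize 3.1 MAIN THEOREM}

\begin{theorem}\label{th:cost}
There are absolute constants $c,C,\eps_0>0$ such that, for $n\ge2$ and $0<\eps<1$,
\begin{align}
Q(n,\eps)&\le CD^3\sqrt{n/\eps}\;\min\left\{\eps^{-2},(\log n)^{3/2}\right\},\label{upper}\\
Q(n,\eps)&\ge c\min\left\{n,\sqrt{n/\eps}\right\}-5\qquad(\eps\le\eps_0),\label{lowerQ}\\
E(n,\eps)&\ge n^{1/3}/55-1\qquad(\eps\le1/4).\label{lowerE}
\end{align}
The bound (\ref{lowerQ}) holds even with unlimited prior entanglement.
\end{theorem}

In particular, $Q(n,\eps)=\Theta(\sqrt n)$ for fixed $D$ and fixed $\eps\le\eps_0$. For $E(n,\eps)$, the theorem places the exponent between $1/3$ and $1/2$, and we do not determine it.

\subsection*{\normalsize 3.2 LOWERBOUNDS}

\begin{proof}[Proof of (\ref{lowerQ})]
Let $\rho_p$ be the diagonal two-qubit state in which Alice's bit is uniform and Bob's bit differs from it with probability $p$. Let $t$ be the number of disagreeing pairs in the input. Let $t'$ be the corresponding number when Bob measures the output in the standard basis. The conditional law of $t'$ given $t$ does not depend on $p$. For each $p$, the laws of $t$ and $t'$ are within total variation distance $\eps$.

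We first show that $t'$ itself is close to $t$. Put $\gamma:=1/30$, take $p\in[\gamma,1-\gamma]$, and let a fair bit $Z$ select the parameter $p+Z\gamma/(2\sqrt n)$. The log-likelihood ratio of the two binomial laws is $l(t)=a(t-np)+O(1)$, where $a\sqrt n$ lies between two positive constants. Put $f(t):=\E[Z|t]=(1+e^{-l(t)})^{-1}$. Since $Z\to t\to t'$ is a Markov chain,
\[
\E\,(f(t)-f(t'))^2=\E\,(Z-f(t'))^2-\E\,(Z-f(t))^2\le\eps .
\]
Hence, under the parameter $p$, we have $|f(t)-f(t')|\le\sqrt{2\eps/\gamma}$ except with probability $\gamma$. By Chebyshev's inequality, $|l(t)|=O(1)$ except with probability $\gamma$, and in that case
\[
|f(t)-f(t')|\ge c_1\min\{1,|t-t'|/\sqrt n\}
\]
for a constant $c_1>0$. So, if $\eps_0$ is small enough, $|t-t'|\le r:=c_1^{-1}\sqrt{2\eps n/\gamma}$ except with probability $2\gamma$. Now draw $p$ uniformly from $[0,1]$. Then $t$ is uniform on $\{0,\dots,n\}$, and
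\begin{equation}
\Pr\{|t-t'|>r\}\le4\gamma.\label{count}
\end{equation}

Put $w:=2\lfloor r\rfloor+1$ and $m:=\lfloor n/(2w)\rfloor$. Suppose that Alice and Bob are given $x,y\in\{0,1\}^m$ at Hamming distance $d$. They repeat each bit $w$ times. Using shared randomness, they fill the remaining positions with $\tau$ disagreements, where $\tau$ is uniform on $\{0,\dots,\lfloor n/2\rfloor\}$. They then apply a common random permutation and add a common random string.

Given $t=wd+\tau$, the resulting pair of strings is uniform among the pairs at distance $t$. Each value of $t$ has probability at most $2/(n+1)$. By (\ref{count}), Bob finds $d$ by rounding $(t'-\tau)/w$, with error probability at most $8\gamma<1/3$. If Alice also sends the weight of $x$ modulo $4$, he obtains $\sum_jx_jy_j\bmod2$. Computing this function with error $1/3$ takes at least $(m-\log_29)/2$ qubits, with any prior entanglement (Corollary 4.3 of Nayak and Salzman\,(2002)). Thus $Q\ge m/2-4$, which gives (\ref{lowerQ}).
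\end{proof}

The next proof combines partial transposition, as used for data hiding by DiVincenzo, Leung and Terhal\,(2002), with the polynomial argument of Nisan and Szegedy\,(1994).

\medskip
\begin{proof}[Proof of (\ref{lowerE})]
Let $\Psi$ be the singlet projector, and consider the two-qubit states $\rho_s:=s\Psi+(1-s)(\one-\Psi)/3$. The partial transpose $\rho_s^{T_{\mathfrak b}}$ has the eigenvalue $\frac12-s$ once and $\frac13(\frac12+s)$ three times, in an orthonormal basis independent of $s$. Hence, for all \textit{complex} $s$,
\[
\Vert\rho_s^{T_{\mathfrak b}}\Vert_1=|\tfrac12-s|+|\tfrac12+s|\le\sqrt{1+4|s|^2}\le e^{2|s|^2}.
\]
Suppose that a protocol uses $m\ge1$ ebits. We may assume $m\le n$ and $n\ge4096$. Let $F(s)$ be the probability that Bob finds no singlet in the output, when the input is $\rho_s^{\otimes n}$. This is a polynomial with values in $[0,1]$ on $[0,1]$, and
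\[
F(0)-F(2/n)\ge1-e^{-2}-2\eps>0.364 .
\]
An element $M$ of an LOCC measurement satisfies $0\le M^{T_{\mathfrak b}}\le\one$, and the partial transpose of an ebit has trace norm $2$. Therefore $|F(s)|\le2^me^{2n|s|^2}$. On the circle $|s|=R:=\sqrt{m/n}$, this is at most $16^m$.

By Cauchy's estimate, the Taylor polynomial $P$ of $F$ of degree $m$ satisfies $|F-P|\le16^m\sum_{j>m}32^{-j}\le1/62$ on $[0,R/32]$. Markov's inequality for polynomials gives $|P'|\le66m^2/R$ on this interval, which contains $2/n$. Thus $0.33\le132\,m^{3/2}n^{-1/2}$, and $m\ge n^{1/3}/55$.
\end{proof}

\subsection*{\normalsize 3.3 EXACT TRANSFER BY A SMALL ROTATION}

Suppose that Bob holds $2k$ complete samples, and that $N$ further samples are shared. The \textit{$(k,N)$-step} is the following operation.

\begin{enumerate}
\item Bob applies random purification to his $2k$ samples. We condition on the resulting purification $\psi$, which he does not know.

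\item He measures $k$ copies of $\psi$ by $d_k|Y\rangle\langle Y|^{\otimes k}\mathrm dY$, the covariant measurement of Hayashi\,(1998), and obtains $Y\in\mathbb S$. He embeds the other $k$ copies into $L^2(\mathbb S)$ by the isometry $\xi\mapsto\sqrt{d_k}\langle X^{\otimes k},\xi\rangle$. This register, which is \textit{not} measured, has the wave function $f(X)=\sqrt{d_k}\langle X,\psi\rangle^k$.

\item Let $g(X)$ be the unitary factor in the polar decomposition of $XY^\dagger$; this matrix is invertible almost everywhere. The parties apply the unitary $W$ on $L^2(\mathbb S)\otimes\cH^{\otimes N}$ given by
\[
(WF)(X):=\left(g(X)^\dagger\right)^{\otimes N}F(X).
\]

\item Bob applies the decoder of Lemma\,\ref{lem:exact} to $L^2(\mathbb S)$.
\end{enumerate}

Only the third item needs communication. The unitary $W$ is a change of quantum reference frame in the sense of Bartlett, Rudolph and Spekkens\,(2007), and the use of characteristic functions below follows Marvian and Spekkens\,(2013). A reference frame of finite size ordinarily adds noise. Ours is made of the unknown state itself, so what it adds is $k$ more samples.

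\begin{lemma}\label{lem:exact}
There is a CPTP map, depending only on $D$ and $N+k$, with which the $(k,N)$-step outputs exactly $\rho^{\otimes(N+k)}$ for every $\rho$.
\end{lemma}

\begin{proof}
For $h\in U(D)$, define $(L_hf)(X):=f(h^\dagger X)$. The embedding in item 2 intertwines $h^{\otimes k}$ with $L_h$, so $\langle f,L_hf\rangle=(\tr\rho h)^k$. Since $g(hX)=hg(X)$, we have $g(X)^\dagger h=g(h^\dagger X)^\dagger$, and hence
\[
W(L_h\otimes h^{\otimes N})=(L_h\otimes\one)W .
\]
Therefore the reduced state $\omega$ on $L^2(\mathbb S)$ after item 3 satisfies
\begin{equation}
\tr\omega L_h=(\tr\rho h)^{N+k}=\tr\rho^{\otimes(N+k)}h^{\otimes(N+k)},\qquad\forall h\in U(D).\label{char}
\end{equation}
Decompose the two representations into irreducible ones $(\mathcal U_\lambda,U_\lambda)$:
\[
L^2(\mathbb S)=\bigoplus_\lambda\mathcal U_\lambda\otimes\mathcal N_\lambda,\qquad
\cH^{\otimes(N+k)}=\bigoplus_\lambda\mathcal U_\lambda\otimes\mathcal V_\lambda .
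\]
By Schur--Weyl duality, $\rho^{\otimes(N+k)}=\bigoplus_\lambda\rho_\lambda\otimes\one/\dim\mathcal V_\lambda$. Put $\rho_\lambda:=0$ if $\lambda$ does not occur in this sum. Let $\omega_\lambda$ be the partial trace over $\mathcal N_\lambda$ of the $\lambda$-th diagonal block of $\omega$. Then (\ref{char}) reads $\sum_\lambda\tr(\omega_\lambda-\rho_\lambda)U_\lambda(h)=0$. The series converges uniformly, so Schur's orthogonality relations give $\omega_\lambda=\rho_\lambda$ for all $\lambda$.

The decoder measures $\lambda$, discards $\mathcal N_\lambda$, and prepares the maximally mixed state on $\mathcal V_\lambda$. For $\lambda$ not occurring in $\cH^{\otimes(N+k)}$, it outputs any fixed state.
\end{proof}

Next we show that the rotation is small. For Hermitian $H$ on $\cH$, put $\Delta(H):=(\tr\rho H^2)^{1/2}=\Vert H\psi\Vert_2$. Note that $\Vert H\Vert$ need not be small when $\Delta(H)$ is.

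\begin{lemma}\label{lem:small}
We can write $g(X)^\dagger=e^{-it}e^{iH}$, where $t\in\mathbb R$ and $H=H^\dagger$ depend only on $(X,Y)$ and $\Vert H\Vert\le\pi$, so that
\begin{equation}
\E\exp\left(\frac{k\,\Delta(H)^2}{32\pi^2}\right)\le4^{D^2}.\label{moment}
\end{equation}
Here $X$ and $Y$ are independent, each with the density $|f|^2$.
\end{lemma}

\begin{proof}
Let $\mathrm d(X,Y):=\min_t\Vert e^{-it}X-Y\Vert_2$, which is a metric on rays. Choose a minimizing $t$, put $g_0:=g(e^{-it}X)=e^{-it}g(X)$, and write $g_0^\dagger=e^{iH}$ with the principal logarithm. The polar factor $g_0$ minimizes $\Vert e^{-it}X-uY\Vert_2$ over unitaries $u$. Comparing with $u=\one$, we get $\Vert(g_0-\one)Y\Vert_2\le2\,\mathrm d(X,Y)$. Hence
\[
\tfrac2\pi\Delta(H)\le\Vert(g_0-\one)\psi\Vert_2\le2\,\mathrm d(X,Y)+2\,\mathrm d(Y,\psi)\le4\,\mathrm d(X,\psi)+4\,\mathrm d(Y,\psi).
\]
Put $\beta_X:=1-|\langle X,\psi\rangle|^2$. Since $\mathrm d(X,\psi)^2\le2\beta_X$, we have $\Delta(H)^2\le16\pi^2(\beta_X+\beta_Y)$. The variable $\beta_X$ has the beta distribution with parameters $(D^2-1,k+1)$. Therefore
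\[
\E\,e^{k\beta_X/2}\le\E\,(1-\beta_X)^{-(k+1)/2}=\prod_{j=0}^{D^2-2}\frac{k+1+j}{(k+1)/2+j}\le2^{D^2}.
\]
The same holds for $\beta_Y$, and (\ref{moment}) follows by independence.
\end{proof}

\subsection*{\normalsize 3.4 COMMUNICATION COST OF A SMALL ROTATION}

A \textit{rotation protocol} is a unitary communication protocol on $N$ shared samples and fixed local ancillas. Bob's gates depend on a Hermitian $H$ with $\Vert H\Vert\le\pi$. Alice's gates and the sizes of the messages do not. Its error $\eta(H,\rho)$ is the norm distance between its output on $\psi^{\otimes N}$ and the vector $\alpha\otimes(e^{iH}\psi)^{\otimes N}$, where the ancilla vector $\alpha$ is independent of $H$ and $\psi$. No phase freedom is allowed, so Bob can run the protocol in superposition over $H$.

We give two such protocols. The first has very small error. It is a case of low-energy Hamiltonian simulation, and the degree bound in its proof corresponds to Theorem 1.1 of Zlokapa and Somma\,(2024). We include an argument in the form needed here.

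\begin{lemma}\label{lem:rot1}
For $\delta>0$ and $\ell\ge1+\log N$, there is a rotation protocol which exchanges $O\big(D(N\delta+\sqrt{N\ell}+\ell)\log(ND)\big)$ qubits, and has $\eta=O(De^{-\ell/2})$ whenever $\Delta(H)\le\delta$.
\end{lemma}

\begin{proof}
Bob holds an index register $\mathbb C^N$ in the state $s:=N^{-1/2}\sum_j|j\rangle$. A \textit{query} is the unitary $\sum_j|j\rangle\langle j|\otimes u^{(j)}$, where the unitary $u$ may be controlled by Bob's other registers. It costs $O(\log(ND))$ qubits. Indeed, Bob sends the index and a blank register, Alice swaps her half of the $j$-th sample into the blank and returns both, and Bob applies $u$. A second round trip puts her half back.

Write $H=\sum h\Pi$ for the spectral decomposition, which has at most $D$ terms. It suffices to implement $e^{ih\nu}$ for each term with $h\ne0$, where $\nu:=\sum_j\Pi^{(j)}$. In the state $\psi^{\otimes N}$, the observable $\nu$ is binomial with mean at most $N\delta^2/h^2$, and the other ideal factors do not change this law. Put
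\[
\Gamma:=\min\{N,\,6N\delta^2/h^2+2\ell\},\qquad L:=2|h|\Gamma+\ell,\qquad b:=\sqrt{\Gamma/N}.
\]
A binomial or Poisson variable exceeds $x$ with probability at most $2^{-x}$, if $x$ is at least six times its mean. So the component of $\psi^{\otimes N}$ with $\nu>\Gamma$ has norm at most $e^{-\ell/2}$.

Let $U:=(2|s\rangle\langle s|-\one)\sum_j|j\rangle\langle j|\otimes(\one-2\Pi^{(j)})$ be Grover's operator. If $\xi$ is a joint eigenvector of the $\Pi^{(j)}$, then $s\otimes\xi$ is a sum of eigenvectors of $U$ with eigenvalues $e^{\pm i\phi}$, where $\nu=N\sin^2(\phi/2)$. Regard $\nu$ as this function of $\phi$, put $\mu:=L\nu/\Gamma$, and define the entire $2\pi$-periodic function
\[
G(\phi):=e^{ih\nu}\,e^{-\mu}\sum_{0\le r\le6L}\frac{\mu^r}{r!}.
\]
For real $\phi$ we have $|G|\le1$, and $|G-e^{ih\nu}|\le2^{-6L}$ if $\nu\le\Gamma$. For complex $\phi$, the sum is at most $2^{6L}e^{|\mu|/2}$ in modulus, and $|h\nu|\le|\mu|/2$. Thus, for $|\Im\phi|\le b$,
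\[
|G(\phi)|\le2^{6L}e^{|\mu|-\Re\mu}=2^{6L}\exp\left(2Lb^{-2}\left(\Im\sin\tfrac\phi2\right)^2\right)\le e^{7L}.
\]
So the $r$-th Fourier coefficient of $G$ is at most $e^{7L-b|r|}$ in modulus. Since $b^{-1}\le e^L$, truncation at the degree $T:=\lceil9L/b\rceil$ changes $G$ by at most $2e^{-L}$. After division by $1+2e^{-L}$, we obtain a Laurent polynomial $P$ of degree $T$, with $|P|\le1$ on the unit circle and $|P(e^{i\phi})-e^{ih\nu}|=O(e^{-\ell})$ for $\nu\le\Gamma$.

By Motlagh and Wiebe\,(2024), a polynomial in $U$ of degree $m$, bounded by $1$ on the unit circle, is the $\langle0|\cdot|0\rangle$ block of a circuit made of $m$ controlled-$U$ gates and gates on the control qubit. Hence $P(U)$ is such a block of a circuit with $3T$ queries. This circuit implements $e^{ih\nu}$ on our input with norm error $O(e^{-\ell/2})$, ancillas included. Finally,
\[
T=O\big(|h|\sqrt{N\Gamma}+\ell\sqrt{N/\Gamma}\big)=O(N\delta+\sqrt{N\ell}+\ell).
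\]
We add trivial queries to make their number independent of $H$, and sum the errors over the spectral terms.
\end{proof}

The second protocol avoids sending the index. Each party keeps a copy of it, and they move it along the edges of an expander. Related devices remove the logarithm for classical inputs in Aaronson and Ambainis\,(2005) and Chakraborty et al.\,(2022). The last paragraph of the proof is the catalyst method of Belovs and Yolcu\,(2023).

\begin{lemma}\label{lem:rot2}
For $\delta>0$ and an integer $K\ge1$, there is a rotation protocol which exchanges $O(K\log D+\log N)$ qubits and satisfies, for all $H$ and $\rho$,
\[
\eta(H,\rho)^2\le\frac{36N}{K}\left(\delta+\frac{\Delta(H)^2}{\delta}\right).
\]
\end{lemma}

\begin{proof}
In this proof $|j\rangle$ stands for $|j\rangle_{\mathfrak a}|j\rangle_{\mathfrak b}$. The vector $s=N^{-1/2}\sum_j|j\rangle$ is prepared once, at the cost of $\lceil\log_2N\rceil$ qubits. Choose permutation matrices $\pi_1,\dots,\pi_m$, with $m=O(1)$, whose average $P$ has norm at most $1/2$ on $s^\perp$. For large $N$, eight random permutations and their inverses have this property with positive probability (Friedman\,(2008)). For the remaining $N$, take all cyclic shifts.

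Put $u:=(\delta+iH)(\delta-iH)^{-1}$, and define the unitaries
\[
O_0:=\sum_j|j\rangle\langle j|\otimes u^{(j)},\qquad O_{\pm r}:=\pi_r^{\pm1}\otimes\one\quad(1\le r\le m).
\]
They, or the identity, can be applied under Bob's coherent control with $O(\log D)$ qubits of communication. For a permutation, a copy of its label goes to Alice and comes back to be erased, and each party permutes its own index. For $O_0$, Alice's half of the $j$-th sample makes a round trip.

Let $\bar H:=\sum_jH^{(j)}$, and define operators from $\cH^{\otimes N}$ to $\mathbb C^N\otimes\cH^{\otimes N}$ by
\[
x:=\sum_j|j\rangle\otimes\one,\qquad y:=\sum_j|j\rangle\otimes H^{(j)},\qquad z:=(\one-P)^{-1}(y-x\bar H/N).
\]
Here $y-x\bar H/N$ is the projection of $y$ onto $s^\perp$, where the inverse exists and has norm at most $2$. Put
\[
w_0:=\frac{\delta x-iy}{\sqrt{2\delta}},\qquad w_r:=\frac{\delta x+iz}{\sqrt{2\delta m}},\qquad w_{-r}:=\frac{\delta x-i\pi_rz}{\sqrt{2\delta m}}.
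\]
Write $\mathrm{Ad}_A(\sigma):=A\sigma A^\dagger$ and
\[
\mathcal F_B(\sigma):=\frac1{2\delta}\left(\mathrm{Ad}_{\delta x+iB}-\mathrm{Ad}_{\delta x-iB}\right)(\sigma)=i(B\sigma x^\dagger-x\sigma B^\dagger),
\]
which is real linear in $B$. Since $O_0(\delta x-iy)=\delta x+iy$ and $\pi_rx=x$,
\begin{equation}
\sum_{a=-m}^m\left(\mathrm{Ad}_{O_aw_a}-\mathrm{Ad}_{w_a}\right)=\mathcal F_y+\frac1m\sum_{r=1}^m(\mathcal F_{\pi_rz}-\mathcal F_z)=\mathcal F_{x\bar H/N}.\label{generator}
\end{equation}
The right-hand side maps $\sigma$ to $|s\rangle\langle s|\otimes i[\bar H,\sigma]$.

Let $V_t:=s\otimes e^{it\bar H}$. Let $\{W_{ab}\}_b$ be Kraus operators of the completely positive map $\int_0^1\mathrm{Ad}_{w_ae^{it\bar H}}\,\mathrm dt$; their number can be fixed independently of $H$. Compose (\ref{generator}) with $\mathrm{Ad}_{e^{it\bar H}}$ and integrate over $t$, to obtain
\[
\mathrm{Ad}_{V_0}+\sum_{a,b}\mathrm{Ad}_{O_aW_{ab}}=\mathrm{Ad}_{V_1}+\sum_{a,b}\mathrm{Ad}_{W_{ab}} .
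\]
Two Kraus families of the same map are related by a unitary matrix. So there is a unitary $R$, depending on $H$ and acting on a register of Bob with basis $\{|*\rangle,|a,b\rangle\}$, such that
\begin{equation}
RO\left(|*\rangle V_0\xi+v\right)=|*\rangle V_1\xi+v,\qquad v:=\sum_{a,b}|a,b\rangle W_{ab}\xi .\label{catalyst}
\end{equation}
Here $O$ applies $O_a$ when the register is $|a,b\rangle$, and the identity otherwise. The vector $\xi$ is arbitrary and may include a purifying system.

Take $\xi=\psi^{\otimes N}$ and $\xi_t:=e^{it\bar H}\xi$. Then $\Vert x\xi_t\Vert^2=N$, $\Vert y\xi_t\Vert^2=N\Delta^2$ and $\Vert z\xi_t\Vert^2\le4N\Delta^2$, where $\Delta=\Delta(H)$. Hence
\[
\Vert v\Vert^2=\int_0^1\sum_a\Vert w_a\xi_t\Vert^2\mathrm dt\le\frac{N(5\delta^2+17\Delta^2)}{2\delta}\le9N\left(\delta+\frac{\Delta^2}\delta\right).
\]

Now replace $|*\rangle$ by $K$ orthonormal vectors $|*_1\rangle,\dots,|*_K\rangle$. The protocol starts from $K^{-1/2}\sum_\kappa|*_\kappa\rangle V_0\xi$. At the $\kappa$-th stage it applies $RO$, with $|*_\kappa\rangle$ in the role of $|*\rangle$ and the other $|*_{\kappa'}\rangle$ left fixed. If $v/\sqrt K$ were added to the initial vector, then by (\ref{catalyst}) the final vector would be exactly $K^{-1/2}\sum_\kappa|*_\kappa\rangle V_1\xi+v/\sqrt K$. By unitarity, the actual error is at most $2\Vert v\Vert/\sqrt K$.
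\end{proof}

\subsection*{\normalsize 3.5 ACHIEVABILITY}

We prove (\ref{upper}). If $\eps n<4D^2$, then $n<2D\sqrt{n/\eps}$, and Alice simply sends all her systems. Otherwise, let $k_*$ be the largest power of $2$ not exceeding $\eps n/(4D^2)$.

Alice first sends her halves of two samples. For $k=1,2,4,\dots,k_*/2$, the parties perform the $(k,3k)$-step, which raises the number of Bob's samples from $2k$ to $4k$. At this point he holds $2k_*$ samples, and $3k_*-1$ have been used. Next they perform the $(k_*,n-3k_*+1)$-step. If all the steps are ideal, Bob now has exactly $\rho^{\otimes(n-2k_*+1)}$ by Lemma\,\ref{lem:exact}. He applies Lemma\,\ref{lem:clone}, with error at most $\eps/2$.

There are $O(\log n)$ steps, each with $k\le N$. Summing a geometric series,
\begin{equation}
\sum_{\text{steps}}\frac N{\sqrt k}\le\sum_{\text{steps}}\frac N{\sqrt k}\left(\frac{k_*}k\right)^{1/4}=O\left(\frac n{\sqrt{k_*}}\right)=O\left(D\sqrt{n/\eps}\right).\label{sum}
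\end{equation}

In each step, we replace $W$ by a rotation protocol for $H=H(X,Y)$, controlled by $X$, together with Bob's local phase $e^{-iNt}$. To make the control measurable, Bob may round $H$ to a finite net. The effect on $\Delta(H)$ and on the error is arbitrarily small, and we suppress it.

For fixed $\psi$ and $Y$, the squared norm distance from the ideal vector is $\int|f(X)|^2\eta(H,\rho)^2\mathrm dX$. In the ideal vector, the ancilla $\alpha$ factors out. Thus, on an ideal input, the trace distance error of the step is at most $(\E\,\eta^2)^{1/2}$, with $\E$ as in Lemma\,\ref{lem:small} and averaged over $\psi$. By the triangle inequality, the errors of the steps add up.

First, use Lemma\,\ref{lem:rot1} with $\ell=C_1\log n$ and $\delta^2=32\pi^2(2D^2+\ell)/k$. By (\ref{moment}), $\Pr\{\Delta(H)>\delta\}\le e^{-\ell}$, so each step has error $O(De^{-\ell/2})$. Since $D\le\sqrt n$ and $\eps\ge1/n$, these errors sum to at most $\eps/2$ for a large constant $C_1$. A step costs
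\[
O\left(D^2Nk^{-1/2}(\log n)^{3/2}+D(\log n)^2\right)
\]
qubits. By (\ref{sum}), the total is $O(D^3\sqrt{n/\eps}\,(\log n)^{3/2})$.

Second, use Lemma\,\ref{lem:rot2} with $\delta=D/\sqrt k$. By (\ref{moment}) and Jensen's inequality, $\E\,\Delta(H)^2=O(D^2/k)$, and so $\E\,\eta^2=O(DN/(K\sqrt k))$. We allow the step the error $\frac\eps{30}(k/k_*)^{1/8}$; these allowances sum to less than $\eps/2$. It is enough to take
\[
K=O\left(D\eps^{-2}Nk^{-1/2}(k_*/k)^{1/4}\right).
\]
By (\ref{sum}), the total cost is $O(D^2(\log D)\,\eps^{-2}\sqrt{n/\eps})$. This completes the proof of Theorem\,\ref{th:cost}.

\section*{\normalsize 4. SELF-TELEPORTATION OF MIXED STATES}

\subsection*{\normalsize 4.1 DEFINITIONS AND MAIN THEOREM}

From now on the protocols are LOCC, with no entanglement other than that in the samples. A state $\rho$ is \textit{distillable} if LOCC on sufficiently many copies can produce a two-qubit state arbitrarily close to an ebit. Equivalently, local operators map some $\rho^{\otimes l}$ to a nonzero multiple of an entangled two-qubit state (Horodecki, Horodecki and Horodecki\,(1998)). Hence the set $\mathcal D$ of distillable states is open in the set of all states, and is invariant under invertible local filters. For two qubits, it is the set of entangled states.

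\begin{theorem}\label{th:self}
(i) Let $\mathcal O$ be open in the set of all states. If there are LOCC protocols $\Lambda_n$ with $\eps(\Lambda_n,\rho)\to0$ for each $\rho\in\mathcal O$, then $\mathcal O\subset\mathcal D$.

(ii) There is a single sequence of LOCC protocols $\Lambda_n$ such that, for every compact $\mathcal K\subset\mathcal D$ and some constant $C_{\mathcal K}$,
\[
\sup_{\rho\in\mathcal K}\eps(\Lambda_n,\rho)\le C_{\mathcal K}\,n^{-1/3}\log n\qquad(n\ge2).
\]
\end{theorem}

Part (i) assumes no rate and no uniformity. We do not claim that the rate in (ii) is optimal.

\subsection*{\normalsize 4.2 NECESSITY OF DISTILLABILITY}

A transfer protocol is only required to preserve tensor powers of states. The next lemma shows that it also preserves the coherence between nearby tensor powers. For Hermitian $A$ on $\cH$ and $z,w\in\mathbb C$, put
\[
\rho[z]:=\frac{e^{zA}\rho\,e^{\bar zA}}{\tr e^{zA}\rho\,e^{\bar zA}},\qquad
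\tau_n(z,w):=\left(e^{zA/\sqrt n}\rho\,e^{wA/\sqrt n}\right)^{\otimes n}.
\]

\begin{lemma}\label{lem:analytic}
Suppose that $\tr\rho A=0$, and that $\int_{|z|\le1}\eps(\Lambda_n,\rho[z/\sqrt n])\,\mathrm d^2z\to0$ along a sequence of $n$. Then, along this sequence, $\Vert\Lambda_n(\tau_n(z,w))-\tau_n(z,w)\Vert_1\to0$ uniformly on compact subsets of $\mathbb C^2$.
\end{lemma}

\begin{proof}
Hoeffding's lemma gives $(\tr\rho\,e^{2\Re z\,A/\sqrt n})^n\le e^{2|z|^2\Vert A\Vert^2}$. By Schwarz's inequality, $\Vert\tau_n(z,w)\Vert_1\le e^{(|z|^2+|w|^2)\Vert A\Vert^2}$. For any operators $M_n$ with $\Vert M_n\Vert\le1$, the entire functions $F_n:=\tr M_n(\Lambda_n(\tau_n)-\tau_n)$ therefore form a normal family. By the hypothesis, each limit function $F$ satisfies $F(z,\bar z)=0$ for $|z|\le1$. Then all its Taylor coefficients vanish, and $F=0$. So $F_n\to0$ uniformly on compact sets. Given a compact set, choose $M_n$ to attain the supremum of the trace norm on it.
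\end{proof}

\begin{proof}[Proof of Theorem\,\ref{th:self} (i)]
Let $\rho\in\mathcal O$. Suppose first that $[A,\rho]\ne0$ for some Hermitian $A=A_{\mathfrak a}\otimes\one$. The functions $e_n(z):=\eps(\Lambda_n,\rho[z])$ are bounded and tend to $0$ on a disc $|z|\le2r$. For large $n$,
\[
\int_{|z_0|\le r}\int_{|z|\le1}e_n(z_0+z/\sqrt n)\,\mathrm d^2z\,\mathrm d^2z_0\le\pi\int_{|z|\le2r}e_n(z)\,\mathrm d^2z\to0 .
\]
So the inner integral tends to $0$ along a subsequence, for some $z_0$. The state $\rho[z_0]$ is related to $\rho$ by an invertible local filter, and it does not commute with $A$. We replace $\rho$ by $\rho[z_0]$ and subtract a constant from $A$. Then Lemma\,\ref{lem:analytic} applies.

Fix a large $t$, and let $U_n:=(e^{itA/\sqrt n})^{\otimes n}$, which acts on Alice's side. Put $B:=i[A,\rho]\ne0$. The means of $\sum_jB^{(j)}$ in the states $\rho^{\otimes n}$ and $U_n\rho^{\otimes n}U_n^\dagger$ differ by $t\sqrt n\,\tr B^2+O(t^2)$, and both variances are at most $n\Vert B\Vert^2$. By Chebyshev's inequality, for large $n$ there is a projector $P_n$ with
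\[
\tr\rho^{\otimes n}P_n=O(t^{-2}),\qquad\tr U_n\rho^{\otimes n}U_n^\dagger(\one-P_n)=O(t^{-2}).
\]

Alice prepares a qubit in the state $(|0\rangle+|1\rangle)/\sqrt2$, and applies $U_n$ controlled by it. She keeps the qubit, and the parties run $\Lambda_n$ on the samples. The four blocks of the input state are $\frac12\tau_n(z,w)$, with $z\in\{0,it\}$ and $w\in\{0,-it\}$. By Lemma\,\ref{lem:analytic}, the joint state changes by $o(1)$, while all the samples are now with Bob.

Bob applies the isometry $|0\rangle\otimes(\one-P_n)+|1\rangle\otimes U_n^\dagger P_n$. Up to $O(1/t)$ in norm, it maps $\psi^{\otimes n}$ to $|0\rangle\psi^{\otimes n}$ and $U_n\psi^{\otimes n}$ to $|1\rangle\psi^{\otimes n}$. His new qubit and Alice's qubit are thus within $O(1/t)+o(1)$ of an ebit. Since $t$ is arbitrary, $\rho$ is distillable.

If $\rho$ commutes with every $A_{\mathfrak a}\otimes\one$, it is proportional to $\one\otimes\rho_{\mathfrak b}$. Then $\mathcal O$ also contains a product state which is not of this form. By the above, that state would be distillable, which is impossible.
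\end{proof}

\subsection*{\normalsize 4.3 ACHIEVABILITY}

Since the cost in Theorem\,\ref{th:cost} is sublinear, a vanishing fraction of the samples can pay for it. Distillation from an unknown state is studied in depth by Tirone et al.\,(2026). We need only a positive rate, for which an elementary argument suffices.

\medskip
\begin{proof}[Proof of Theorem\,\ref{th:self} (ii)]
Each state in $\mathcal D$ has a neighborhood on which one LOCC map, acting on a fixed number of copies, gives a two-qubit state with overlap more than $0.99$ with an ebit. Take a locally finite cover $\{\mathcal O_i\}$ of $\mathcal D$ by such open sets, and let $l_i$ be the corresponding numbers of copies. We may assume that $n$ is large. Put
\[
\eps_n:=n^{-1/3}\log n,\qquad q:=\left\lceil CD^3\sqrt{n/\eps_n}\,(\log n)^{3/2}\right\rceil=\left\lceil CD^3n^{2/3}\log n\right\rceil .
\]

The parties first measure $\lceil\sqrt n\rceil$ samples by informationally complete local measurements, and form an estimated state $\hat\rho$. Among the $\mathcal O_i$ containing $\hat\rho$, they select one whose complement is farthest from $\hat\rho$. If there is none, or if $3ql_i>n/2$, Bob outputs a fixed state. A compact neighborhood of $\mathcal K$ in $\mathcal D$ meets only finitely many $\mathcal O_i$, and has a positive Lebesgue number. By Hoeffding's inequality, we therefore have $\rho\in\mathcal O_i$ and $l_i=O(1)$, except with probability $e^{-\Omega(\sqrt n)}$. Here and below, the constants depend on $\mathcal K$.

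Next they use $3ql_i$ samples to make $3q$ noisy pairs. Teleportation through these pairs gives independent Pauli channels with error probability below $0.01$. For large $q$, there is a quantum code of length $3q$ which encodes $q$ qubits and corrects errors on any fraction $0.02$ of the positions (Calderbank and Shor\,(1996)). Sending encoded halves of ebits, the parties obtain $q$ ebits with error $e^{-\Omega(q)}$.

The other $n-O(q)$ samples have not been touched. By (\ref{upper}), they can be transferred with these ebits, with error $\eps_n$. Finally, Bob restores the number of samples to $n$ by Lemma\,\ref{lem:clone}, with error $O(q/n)=O(n^{-1/3}\log n)$.
\end{proof}

\section*{\normalsize 5. LOCC STATE ESTIMATION}

Let $\Lambda_n$ be as in Theorem\,\ref{th:self} (ii). Any measurement on $\cH^{\otimes n}$ becomes LOCC when Bob performs it after $\Lambda_n$. For every loss function with values in $[0,1]$, the risk changes by at most $C_{\mathcal K}n^{-1/3}\log n$, uniformly on $\mathcal K$. The measurement, the loss and the model may depend on $n$ in any way, and no smoothness is needed. This covers limit distributions of estimators, composite tests, Bayes risks, and models in which the rank changes. The same bound holds in trace distance for any operation with a quantum output on Bob's side.

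Lastly, we return to the bounds of Matsumoto\,(2010), for which the loss is unbounded. Let $\{\rho_\theta\}$ be a differentiable model with symmetric logarithmic derivatives, $\partial_i\rho_\theta=\frac12(L_i\rho_\theta+\rho_\theta L_i)$, and let $G\ge0$ be a weight matrix. An estimator $T$ is locally unbiased at $\theta$ if $\E_\theta T=\theta$ and $\partial_i\E_\theta T^j=\delta_i^j$ at that point. Let $c_n$ be the infimum of $n\,\mathrm{Tr}\,G\,\mathrm V_\theta[T]$ over bounded locally unbiased estimators on $n$ samples, where $\mathrm V_\theta$ is the covariance matrix. Let $c_n^L$ be the same infimum over LOCC estimators. In that paper, $C^Q_\theta$ and $C^{Q,L}_\theta$ are expressed as limits of such infima.

\begin{theorem}
If $\rho_\theta$ is distillable, then $\lim_nc_n^L=\lim_nc_n$.
\end{theorem}

\begin{proof}
Fix a bounded locally unbiased estimator on $l$ samples, with covariance $V$. Let $\bar T$ be the average of $\lfloor n/l\rfloor$ independent runs, and put $S:=\sqrt n(\bar T-\theta)$. Its covariance tends to $lV$, and its fourth moments are bounded in $n$. Let $S_R:=S$ if $\Vert S\Vert\le R$, and $S_R:=0$ otherwise. Then $\E_\theta\Vert S-S_R\Vert^2=O(R^{-2})$. For any bounded statistic $F$, Schwarz's inequality gives $|\partial_i\E_\theta F|^2\le n\,(\tr\rho_\theta L_i^2)\,\E_\theta F^2$. Hence
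\[
B^j_i:=n^{-1/2}\partial_i\E_\theta S_R^j=\delta^j_i+O(1/R).
\]

By Theorem\,\ref{th:self} (ii), Lemma\,\ref{lem:analytic} applies to $\rho=\rho_\theta$ and $A=L_i/2$. Since $(\partial_z+\partial_w)\tau_n(0,0)=n^{-1/2}\partial_i\rho_\theta^{\otimes n}$, Cauchy's formula gives
\[
\Vert\Lambda_n(\partial_i\rho_\theta^{\otimes n})-\partial_i\rho_\theta^{\otimes n}\Vert_1=o(\sqrt n).
\]
So, for fixed $R$, performing the measurement after $\Lambda_n$ changes $B$ and the first two moments of $S_R$ by $o(1)$. With these new values, $\theta+n^{-1/2}B^{-1}(S_R-\E_\theta S_R)$ is a bounded locally unbiased LOCC estimator. Its cost is at most $l\,\mathrm{Tr}\,GV+O(1/R)+o(1)$. Letting $n\to\infty$ and then $R\to\infty$, we obtain $\varlimsup_nc_n^L\le\inf_lc_l$. Since $c_n^L\ge c_n$, the theorem follows.
\end{proof}

\vskip3mm
\noindent\textbf{BIBLIOGRAPHY}
\vskip2mm
{\setlength{\parindent}{0pt}\setlength{\parskip}{1mm}

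Aaronson, S. and Ambainis, A., ``Quantum search of spatial regions,'' Theory of Computing 1, 47--79 (2005).

Bartlett, S. D., Rudolph, T. and Spekkens, R. W., ``Reference frames, superselection rules, and quantum information,'' Rev. Mod. Phys. 79, 555 (2007).

Belovs, A. and Yolcu, D., ``One-way ticket to Las Vegas and the quantum adversary,'' arXiv:2301.02003 (2023).

Bjelakovi\'c, I., Boche, H. and Jan{\ss}en, G., ``Universal quantum state merging,'' J. Math. Phys. 54, 032204 (2013).

Buhrman, H., Cleve, R. and Wigderson, A., ``Quantum vs. classical communication and computation,'' Proc. 30th STOC, 63--68 (1998).

Calderbank, A. R. and Shor, P. W., ``Good quantum error-correcting codes exist,'' Phys. Rev. A 54, 1098 (1996).

Chakraborty, S., Chattopadhyay, A., H{\o}yer, P., Mande, N. S., Paraashar, M. and de Wolf, R., ``Symmetry and quantum query-to-communication simulation,'' Proc. 39th STACS (2022).

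Cirac, J. I., D\"ur, W., Kraus, B. and Lewenstein, M., ``Entangling operations and their implementation using a small amount of entanglement,'' Phys. Rev. Lett. 86, 544 (2001).

DiVincenzo, D. P., Leung, D. W. and Terhal, B. M., ``Quantum data hiding,'' IEEE Trans. Inf. Theory 48, 580 (2002).

Fanizza, M., Grinko, D., Scharnhorst, T. and Spilecki, J., ``Optimal cloning of mixed states,'' arXiv:2608.27298 (2026).

Friedman, J., ``A proof of Alon's second eigenvalue conjecture and related problems,'' Mem. Amer. Math. Soc. 195, No. 910 (2008).

Girardi, F., Mele, F. A. and Lami, L., ``Random purification channel made simple,'' arXiv:2511.23451 (2025).

Hadar, U., Liu, J., Polyanskiy, Y. and Shayevitz, O., ``Communication complexity of estimating correlations,'' Proc. 51st STOC (2019).

Hayashi, M., ``Asymptotic estimation theory for a finite-dimensional pure state model,'' J. Phys. A 31, 4633 (1998).

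Horodecki, M., Horodecki, P. and Horodecki, R., ``Mixed-state entanglement and distillation: Is there a `bound' entanglement in nature?'' Phys. Rev. Lett. 80, 5239 (1998).

Horodecki, M., Oppenheim, J. and Winter, A., ``Quantum state merging and negative information,'' Commun. Math. Phys. 269, 107--136 (2007).

Jeon, S., Sohn, V. and Oh, C., ``Optimal copy complexity of quantum state cloning,'' arXiv:2608.24484 (2026).

Marvian, I. and Spekkens, R. W., ``The theory of manipulations of pure state asymmetry: I,'' New J. Phys. 15, 033001 (2013).

Matsumoto, K., ``Self-teleportation and its application on LOCC estimation and other tasks,'' arXiv:0709.3250 (2007).

Matsumoto, K., ``On the first order asymptotic theory of quantum estimation,'' arXiv preprint (May 2010).

Motlagh, D. and Wiebe, N., ``Generalized quantum signal processing,'' PRX Quantum 5, 020368 (2024).

Nayak, A. and Salzman, J., ``On communication over an entanglement-assisted quantum channel,'' Proc. 34th STOC (2002), arXiv:quant-ph/0206122.

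Nisan, N. and Szegedy, M., ``On the degree of Boolean functions as real polynomials,'' Comput. Complexity 4, 301--313 (1994).

Tang, E., Wright, J. and Zhandry, M., ``Conjugate queries can help,'' arXiv:2510.07622 (2025).

Tirone, S., Mele, F. A., Giovannetti, V. and Lami, L., ``Universal entanglement distillation,'' arXiv:2609.40080 (2026).

Werner, R. F., ``Optimal cloning of pure states,'' Phys. Rev. A 58, 1827 (1998).

Yang, Y., Chiribella, G. and Ebler, D., ``Efficient quantum compression for ensembles of identically prepared mixed states,'' Phys. Rev. Lett. 116, 080501 (2016).

Zlokapa, A. and Somma, R. D., ``Hamiltonian simulation for low-energy states with optimal time dependence,'' arXiv:2404.03644 (2024).

}
\end{document}
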